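# Can symmetry help all the way? Unequal sampling and phase transitions in sparse functional data analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nembé recently showed that a rotation symmetry of order $q$ lowers the sparse–dense threshold of a covariance smoother from $n^{1/(2\beta)}$ to $n^{1/(2\beta)}q^{-1/2}$, that the gain stops at $n^{1/(4\beta)}$, and that no estimator gets below $n^{1/(4\beta+2)}$. These results assume that the curves carry comparable numbers of observations. We determine what symmetry can do when only the mean number $m$ is prescribed.

For centred Gaussian curves on the circle with an invariant $\beta$-Hölder covariance, observed with Gaussian noise, the minimax squared $L^2$ risk under the best design is of order $n^{-1}+(nmq)^{-2\beta/(2\beta+1)}$, uniformly in $n$, $m\ge4$ and $q$. The threshold is therefore $1\vee n^{1/(2\beta)}/q$, with neither a square root nor a growing floor. The rate is attained by an explicit estimator with uniform random times and heavy-tailed counts. The lower bound covers every design in which the schedule of a curve depends only on earlier curves.

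For Pareto counts of index $p\in(1,2)$ we find a second transition at $p_*=(2\beta+1)/(\beta+1)$ and give the minimax rate on both sides of it. For stationary covariances and non-integer $\beta$, we obtain the minimax rate for arbitrary independent counts $N_i\ge2$. All upper bounds assume that the density of the times is known.

## 1. Introduction

Suppose that $n$ random curves are each observed, with noise, at about $m$ random times. Their covariance can be estimated at the parametric rate $1/n$ once $m$ passes a threshold, which for a surface of smoothness $\beta$ is classically $n^{1/(2\beta)}$ [15].

Nembé [9] asked how far a rotation symmetry of order $q$ can lower this threshold. For the group-averaged smoother the answer is $n^{1/(2\beta)}q^{-1/2}$, down to a floor at $n^{1/(4\beta)}$. A minimax bound [9, Corollary 6.5] shows that no estimator is parametric when $m\ll n^{1/(4\beta+2)}$, even if the covariance is stationary.

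These statements rest on a moment condition for the number $N$ of observations per curve: assumption (A3) of [9] requires $\mathbb EN^4\lesssim m^4$. The number of measurements in a study, however, is governed by $\mathbb EN$ alone. We ask how much further symmetry goes when the same measurements may be shared unequally among the curves. Throughout, the curves are centred and Gaussian, and the noise is Gaussian with fixed positive variance.

**Three answers.** First, symmetry goes all the way to bounded sampling. Under the best design with mean count at most $m$, where $m\ge4$, the minimax risk is of order
$$
r(n,m,q):=\frac1n+(nmq)^{-2\beta/(2\beta+1)} \tag{1}
$$
(Theorem 6.1). A symmetry of order $q$ is thus worth as much as multiplying the number of observations per curve by $q$, and the threshold is
$$
m^*(q)\asymp 1\vee\frac{n^{1/(2\beta)}}{q}. \tag{2}
$$
One design serves all $q$. Choosing the times freely does not improve the order, and neither does scheduling each curve in the light of earlier ones. For a stationary covariance with $\beta=2$ and bounded $m$, the upper and lower bounds of [9] are $n^{-4/5}$ and $n^{-5/6}$. Unequal counts give $n^{-1}$.

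Second, one can say exactly how unequal the counts must be. Let $N=\lceil mW\rceil$, where $W\ge1$ has a fixed law with finite mean, and let the times be i.i.d. with a known density bounded below. The rate (1) is attained for all $n,m,q$ if
$$
\Theta(W):=\sum_{k\ge1}\frac1{\mathbb E(W\wedge k^{\beta+1})^2}<\infty . \tag{3}
$$
For non-integer $\beta$ this condition is also necessary (Theorem 6.2).

Third, the floor returns continuously as the tail becomes lighter. If $\mathbb P(W>w)\asymp w^{-p}$ with $1<p<2$, then (3) holds exactly when
$$
p<p_*:=\frac{2\beta+1}{\beta+1}.
$$
For $p_*<p<2$ the threshold has a floor $n^{1/p_*-1/p}$ and a branch proportional to $q^{-1/p}$ (Theorem 6.3). As $p\uparrow2$, these exponents tend to $1/(4\beta+2)$ and $-1/2$, which both occur in [9].

**Allocation versus weighting.** Low frequencies of the covariance need many curves and few points on each. High frequencies have little variance between curves, so they need few curves but many points on each. A heavy-tailed count supplies both at bounded mean cost.

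To use it, the weight of a curve must depend on the component being estimated. A Fourier smoother with one weight per curve cannot get below $n^{1/(4\beta)}$, whatever the allocation (Remark 4.2). Moreover, the right weights depend on unknown eigendirections. We therefore build one pilot estimator for each dyadic rank and splice the pilots by truncated singular value decompositions.

**Related work.** The closest work is [9]. Its companion [10] gives risk identities for group averaging, also under a fourth moment for the counts. We take from [9] the Fourier description of invariance, and Theorem 5.3 extends its stationary packing.

Without symmetry, Zhang and Wang [15, 16] analyse local linear smoothers for unequal counts, with one weight per curve. Univariate-type rates for covariances are known under tensor-product or source conditions [2, 3, 5], and singular value thresholding of frequency blocks appears in [3]. Yan and Yao [14] prove that the bivariate rate is minimax for comparable counts over a Hilbert–Schmidt approximation class, which is larger than the Hölder class. Horiguchi, Ma and Szabó [6] study the trade-off between the number of subjects and the sampling depth for function estimation. We know of no earlier minimax result for invariant covariances with counts of different orders.

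Combining many cheap samples with a few expensive ones is the principle of multilevel Monte Carlo [4, 12]. The trace bound in Lemma A.1 is a classical consequence of non-negative Fourier coefficients [1]. The telescoping in Lemma 3.2 is modelled on the representation theorem for approximation spaces [11].

**Organisation and scope.** Section 2 describes the model. Section 3 constructs the estimator and bounds its risk for arbitrary counts, and Section 4 evaluates the bound. Section 5 proves the lower bounds, Section 6 assembles the phase diagram, and Section 7 lists what remains open. Two elementary lemmas are proved in Appendix A. Our optimal designs violate (A3) of [9], so they do not contradict the lower bounds of that paper.

## 2. Framework

### 2.1. Sparse model

Let $E=\mathbb R/\mathbb Z$. The data are the times $T_{il}\in E$ and the values
$$
Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad i\le n,\quad l\le N_i .
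$$
The $X_i$ are i.i.d. centred Gaussian processes with covariance $C$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the curves.

Fix $\beta>0$ and $R>0$. For $q\in\mathbb N$, let $\mathcal C_q$ be the set of covariances with
$$
\|C\|_{C^\beta}\le R,\qquad C(s+1/q,t+1/q)=C(s,t).
$$
At integer $\beta$, the Hölder condition means that the derivatives of order $\beta-1$ are Lipschitz. Let $\mathcal C_\infty$ be the stationary sub-class. When $q=\infty$, negative powers of $q$ are zero and congruence modulo $q$ means equality.

### 2.2. Designs

We use three nested families of designs.

* In a **sequential design**, the count and times of curve $i$ are drawn by a known rule from the data of curves $1,\dots,i-1$, independently of $X_i$ and its errors.
* In an **independent design**, the counts $N_i\ge2$ are independent, with known and possibly different laws. The times are i.i.d. with a known density $f\ge f_{\min}>0$. Counts, times, curves and errors are mutually independent. Deterministic counts are allowed, and $f$ need not be invariant.
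* A **scale design** is an independent design with $N_i=\lceil mW_i\rceil$. Here $m\ge2$ and the $W_i$ are i.i.d. copies of a variable $W\ge1$ with finite mean.

The *intensity* of a design is $\sup_{C\in\mathcal C_1}n^{-1}\sum_i\mathbb E_CN_i$. For a scale design it is of order $m$. The counts enter our bounds only through
$$
I(x,y):=\sup_{C\in\mathcal C_1}\sum_{i=1}^n\mathbb E_C\big[(N_i\wedge x)(N_i\wedge y)\big],\qquad J(k):=I(k^{\beta+1},k^{\beta+1}). \tag{4}
$$
For an independent design the suprema are redundant. The minimax risk of a design is
$$
\mathcal R_q:=\inf_{\widehat C}\sup_{C\in\mathcal C_q}\mathbb E_C\|\widehat C-C\|_{L^2}^2 .
$$
We call $m^*(q)$ a *threshold* if the risk is $O(1/n)$ exactly when $m\gtrsim m^*(q)$. Constants in $\lesssim$ and $\asymp$ depend only on $\beta,R,\sigma,f_{\min}$ and, for a scale design, on the law of $W$.

## 3. The risk of the spliced estimator

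In this section the design is independent and $C\in\mathcal C_q$.

### 3.1. Setting and notation

For a matrix $B$, let $\mathsf s_r(B)$ be its $r$th singular value, $\|B\|_\nu$ its Schatten norm, and $[B]_r$ its singular value decomposition truncated at rank $r$. In Sections 3 and 4 the letters $K,L,r$ run over $1,2,4,\dots$.

Put $e_j(t)=e^{2\pi\mathrm ijt}$, $\widehat X_j=\int X\bar e_j$ and $c_{jk}=\mathbb E\widehat X_j\overline{\widehat X_k}$. Invariance means that $c_{jk}=0$ unless $j\equiv k\pmod q$. Define the shells
$$
S_1=\{0\},\qquad S_K=\{j:K/2\le|j|<K\}\quad(K\ge2),
$$
so that $|S_K|=K$. Let $A_{KL}=(c_{jk})_{j\in S_K,k\in S_L}$. This matrix is block diagonal with respect to the residue classes modulo $q$. If $L\le K$, a class meets each of $S_K$ and $S_L$ in at most $3d_K$ points, where
$$
d_K:=1\vee K/q .
$$
Lemma A.1 gives
$$
\sum_L\|A_{KL}\|_2^2\lesssim K^{-2\beta},\qquad \operatorname{tr}A_{KK}\lesssim K^{-\beta},\qquad\|A_{KL}\|_1\lesssim(KL)^{-\beta/2}. \tag{5}
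$$

Take two disjoint groups of $\lfloor N_i/2\rfloor$ observations from curve $i$. Let $U_{ij}$ and $U'_{ij}$ be the averages of $Y_{il}\bar e_j(T_{il})/f(T_{il})$ over the two groups. Given $X_i$ and $N_i$, the sequences $U_i$ and $U_i'$ are independent. Also $\mathbb E[U_{ij}\overline{U'_{ik}}\mid N_i]=c_{jk}$.

Fix a multiple $\nu$ of $4$ with $\nu\ge4+8/\beta$, and put $\eta=2/\nu$. We use the matrix Rosenthal inequality: for independent random matrices $Z_i$ of the same size,
$$
\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_\nu^\nu\le C_\nu\Big\{\operatorname{tr}\Big(\sum_i\mathbb EZ_i^*Z_i\Big)^{\nu/2}+\operatorname{tr}\Big(\sum_i\mathbb EZ_iZ_i^*\Big)^{\nu/2}+\sum_i\mathbb E\|Z_i\|_\nu^\nu\Big\}, \tag{6}
$$
where the powers are taken before the traces. The inequality is due to Junge and Xu [7]. This form follows from [8, Corollary 7.4] by centring and Hermitian dilation.

### 3.2. One pilot for each rank

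Fix $r\le L\le K$. Write $A=A_{KL}$ and $d=d_K$, and set
$$
x=L^\beta r,\qquad y=K^\beta(r\vee d),\qquad\Lambda=\frac d{I(x,y)},\qquad w_i=\frac{(N_i\wedge x)(N_i\wedge y)}{I(x,y)} .
$$
Note that $\sum_i\mathbb Ew_i=1$. If $\Lambda>(KL)^{-\beta}r^{-2}$, let $\widehat A_r=0$. Otherwise let
$$
(\widehat A_r)_{jk}=\mathbf 1\{j\equiv k \bmod q\}\sum_iw_iU_{ij}\overline{U'_{ik}},\qquad j\in S_K,\ k\in S_L .
$$
This pilot may be poor in the leading eigendirections of the process. We only need it to be accurate after fewer than $r$ directions have been discarded.

**Proposition 3.1 (Accuracy of a pilot).**
$$
\mathbb E\,\mathsf s_r(\widehat A_r-A)^2\lesssim(L/r)^\eta\min\{\Lambda,\ (KL)^{-\beta}r^{-2}\}.
$$

*Proof.* If $\Lambda>(KL)^{-\beta}r^{-2}$, use $\mathsf s_r(A)\le\|A\|_1/r$ and (5). Assume the contrary, and put $\rho=r\wedge d$. Since $\rho y=K^\beta rd$, we have
$$
I(x,y)\ge xy\rho,\qquad xd\le\rho y. \tag{7}
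$$

*Discarding directions.* Let $P$ be the spectral projection of $A_{KK}$ onto the eigenvalues at most $4\operatorname{tr}(A_{KK})/r$. Define $Q$ in the same way from $A_{LL}$. Both projections respect the residue classes, and each has a kernel of dimension less than $r/4$. So $\Xi=P(\widehat A_r-A)Q$ differs from $\widehat A_r-A$ by a matrix of rank less than $r/2$, and
$$
\mathsf s_r(\widehat A_r-A)^\nu\le\frac2r\|\Xi\|_\nu^\nu. \tag{8}
$$

*One residue class.* Fix a class $a$ meeting both shells, and let $\ell_a=|a\cap S_L|\le3d$. The corresponding block of $\Xi$ is $\sum_i(Z_i-\mathbb EZ_i)$ with $Z_i=w_iu_iv_i^*$. Here $u_i$ and $v_i$ are the restrictions to $a$ of $P(U_{ij})_{j\in S_K}$ and $Q(U'_{ik})_{k\in S_L}$.

By (5), the block of $PA_{KK}P$ has operator norm $\lesssim K^{-\beta}/r=d/(\rho y)$ and trace $\lesssim K^{-\beta}(1\wedge d/r)=d/y$. The block of $QA_{LL}Q$ has operator norm $\lesssim1/x$ and trace $\lesssim(r\wedge\ell_a)/x$.

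Drop the index $i$, condition on $N$, and write $\xi=N\wedge x$ and $\zeta=N\wedge y$. For unit vectors $h$, Lemma A.2 yields
$$
\big\||u|^2\big\|_{L^\nu}\lesssim\frac d\zeta,\qquad\big\||v|^2\big\|_{L^\nu}\lesssim\min\Big\{\frac{\ell_a}\xi,\ \frac\rho x+\frac dN\Big\},
$$
$$
\big\|\mathbb E[|h^*u|^2\mid X]\big\|_{L^2}\lesssim\frac d{\rho y}+\frac1N,\qquad\big\|\mathbb E[|h^*v|^2\mid X]\big\|_{L^2}\lesssim\frac1\xi .
$$

*Variance terms.* The vectors $u$ and $v$ are independent given $X$. By Cauchy–Schwarz,
$$
\|\mathbb E[Z^*Z\mid N]\|_{\rm op}\lesssim\frac{w^2d}{\xi\zeta}=w\Lambda .
$$
Using also $\rho\le d$ and the second inequality in (7),
$$
\|\mathbb E[ZZ^*\mid N]\|_{\rm op}\lesssim w^2\Big(\frac\rho x+\frac dN\Big)\Big(\frac d{\rho y}+\frac1N\Big)\le w^2d\Big(\frac1{xy}+\frac2{xN}+\frac1{N^2}\Big)\le4w\Lambda .
$$
After summing over $i$, both variance matrices in (6) have operator norm $\lesssim\Lambda$. They have the same trace, and the first has size $\ell_a$. Each therefore contributes $\lesssim\ell_a\Lambda^{\nu/2}$.

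*The last term.* We have $\mathbb E[\|Z\|_\nu^\nu\mid N]\le b^{\nu/2}$, where $b=w^2\||u|^2\|_{L^\nu}\||v|^2\|_{L^\nu}$. The first bound on $|v|^2$ gives $b\lesssim w\ell_a\Lambda$. The second, together with (7), gives
$$
b\lesssim\Lambda\,\frac{\xi^2\zeta(\rho/x+d/N)}{I(x,y)}\le\Lambda\,\frac{xy\rho+x^2d}{I(x,y)}\le2\Lambda .
$$
Hence $b^{\nu/2}\lesssim w\ell_a\Lambda^{\nu/2}$, and the last term of (6) is also $\lesssim\ell_a\Lambda^{\nu/2}$.

Since $\sum_a\ell_a\le L$, we obtain $\mathbb E\|\Xi\|_\nu^\nu\lesssim L\Lambda^{\nu/2}$. The claim follows from (8) and Jensen's inequality. ∎

### 3.3. The splicing lemma

The discarded directions are unknown. The next lemma, which is deterministic, shows that they need not be found.

**Lemma 3.2 (Splicing).** *Let $A$ and $\widehat A_1,\widehat A_2,\widehat A_4,\dots,\widehat A_L$ be matrices of the same size with $L$ columns. Put $\widehat A_{2L}=0$ and*
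$$
\widetilde A:=\sum_{r\le L}\big[\widehat A_r-\widehat A_{2r}\big]_{3r}. \tag{9}
$$
*Then $\|\widetilde A-A\|_2^2\le432\sum_{r\le L}r\,\mathsf s_r(\widehat A_r-A)^2$.*

*Proof.* Put $\epsilon_r=\mathsf s_r(\widehat A_r-A)$ and $B_r=[\widehat A_r-A]_{r-1}$. Then $B_1=0$, $B_{2L}=-A$ and $\epsilon_{2L}=0$.

In operator norm, $D_r=\widehat A_r-\widehat A_{2r}$ lies within $\epsilon_r+\epsilon_{2r}$ of $B_r-B_{2r}$, which has rank at most $3r$. So $D_r$ lies within the same distance of $[D_r]_{3r}$. Consequently
$$
G_r:=[D_r]_{3r}-(B_r-B_{2r})
$$
has rank at most $6r$ and operator norm at most $b_r:=2(\epsilon_r+\epsilon_{2r})$.

By telescoping, $\widetilde A-A=\sum_rG_r$. Trace duality gives $|\operatorname{tr}G_r^*G_{r'}|\le6(r\wedge r')b_rb_{r'}$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$,
$$
\|\widetilde A-A\|_2^2\le6\sum_{r,r'}2^{-|\log_2(r/r')|/2}\sqrt r\,b_r\sqrt{r'}\,b_{r'}\le36\sum_rrb_r^2\le432\sum_rr\epsilon_r^2 .\qquad∎
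$$

### 3.4. Risk for arbitrary counts

For real $k\ge1$, define the non-increasing functions
$$
F_0(k)=\frac1{k^{2\beta+2}+J(k)},\qquad F_K(k)=\min\Big\{\frac{d_K}{I(k^{\beta+1},\,k^{\beta+1}\vee K^\beta d_K)},\ \frac{1}{K^{\beta}k^{\beta+2}}\Big\}.
$$
Let $V_0$ and $V_K$ be their sums over the positive integers.

The estimator $\widetilde C$ is defined blockwise. For $L\le K$, estimate $A_{KL}$ by (9), except that we use zero when both $K>q/2$ and $V_K>K^{-2\beta}$. For $L<K$, estimate $A_{LK}$ by the adjoint. Sum the Fourier series and take the real part.

Only finitely many pilots are non-zero. Indeed, (7) requires $\sum_i\mathbb E(1\wedge N_i/K^\beta)\ge1$, which fails for large $K$. The estimator uses $\beta$, $q$ and the design, but not $R$ or $\sigma$.

**Theorem 3.3 (Upper bound for arbitrary counts).** *For every independent design and every $q\in\mathbb N\cup\{\infty\}$,*
$$
\sup_{C\in\mathcal C_q}\mathbb E\|\widetilde C-C\|_{L^2}^2\lesssim V_0+\sum_{K>q/2}\min\{K^{-2\beta},V_K\}. \tag{10}
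$$

*Proof.* For $r\le L\le K$, put $k=k(L,r)=r(L/r)^{2\eta}$, so that $r\le k\le L$. Since $2\eta(\beta+2)\le\beta$,
$$
x=r^{\beta+1}(L/r)^\beta\ge k^{\beta+1}(L/r)^{2\eta},\qquad y\ge k^{\beta+1}\vee K^\beta d_K .
$$
Proposition 3.1 and Lemma 3.2 therefore give
$$
\mathbb E\|\widetilde A_{KL}-A_{KL}\|_2^2\lesssim\sum_{r\le L}\Big(\frac Lr\Big)^\eta\min\Big\{r\Lambda,\frac{K^{-\beta}}x\Big\}\le\sum_{r\le L}\Big(\frac rL\Big)^\eta kF_K(k). \tag{11}
$$

The interval $(k/2,k]$ contains at least $k/3$ integers. For a fixed ratio $L/r$, these intervals are disjoint as $L$ varies. Thus, for any non-increasing $F\ge0$,
$$
\sum_L\sum_{r\le L}(r/L)^\eta\,kF(k)\le3\sum_{u\ge0}2^{-\eta u}\sum_{j\ge1}F(j)\lesssim\sum_{j\ge1}F(j). \tag{12}
$$

Suppose $K>q/2$. By (11) and (12), splicing all blocks $L\le K$ costs $\lesssim V_K$. By (5), replacing them by zero costs $\lesssim K^{-2\beta}$. The estimator takes the option with the smaller bound.

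Suppose $K\le q/2$. Congruent frequencies of modulus less than $K$ are equal, so the blocks with $L<K$ and their pilots vanish. For $L=K$ we have $d_K=1$ and $k\le K$, whence $F_K(k)\le2F_0(k)$. By (12), all these blocks together cost $\lesssim V_0$. Parseval's identity completes the proof. ∎

## 4. Rates at a fixed symmetry level

We now evaluate (10) for scale designs. We call such a design *Pareto of index $p$* if $\mathbb P(W>w)\asymp w^{-p}$ for $w\ge1$. Put
$$
r_p(n,m,q):=r(n,m,q)+(nm^pq)^{-2\beta/(p_*+p\beta)}+(nm^p)^{-p_*/p}. \tag{13}
$$

**Theorem 4.1 (Rates for scale designs).** *The following bounds hold uniformly in $n$, $m\ge2$ and $q$, and are attained by $\widetilde C$.*

1. *If $\Theta(W)<\infty$, then $\mathcal R_q\lesssim r(n,m,q)$. This includes Pareto designs with $1<p<p_*$.*
2. *For a Pareto design with $p_*<p<2$, $\mathcal R_q\lesssim r_p(n,m,q)$.*

*Proof.* Let $k_0=m^{1/(\beta+1)}$ and $H(k)=\mathbb E(W\wedge k^{\beta+1})^2$. Since $N_i\ge m$, for $k\le k_0$ we have $J(k)=nk^{2\beta+2}$ and
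$$
F_K(k)\le\frac{d_K}{nk^{\beta+1}(m\wedge K^\beta d_K)} .
$$
Also $d_K\le2K/q$ when $K>q/2$. Hence, for such $K$,
$$
V_0\lesssim\frac1n+\sum_{k>k_0}F_0(k),\qquad V_K\lesssim\frac K{nmq}+\frac{K^{-\beta}}n+V_K', \tag{14}
$$
where
$$
V'_K:=\sum_{k>k_0}\min\Big\{\frac K{qJ(k)},\frac1{K^\beta k^{\beta+2}}\Big\}.
$$
The terms $1/n$, $K/(nmq)$ and $K^{-\beta}/n$ contribute $\lesssim r(n,m,q)$ to (10), by summing geometric series. For $k>k_0$ we use $J(k)\ge nm^2H(k/k_0)$.

*Part 1.* At most $2k_0$ integers share a value of $\lfloor k/k_0\rfloor$, so
$$
\sum_{k>k_0}\frac1{J(k)}\le\frac{2k_0\Theta(W)}{nm^2}\lesssim\frac1{nm}.
$$
The remaining terms of (14) are therefore absorbed. For a Pareto design with $1<p<2$,
$$
H(k)\asymp k^{(2-p)(\beta+1)}=k^{1-\tau},\qquad\tau:=(p-p_*)(\beta+1).
$$
Thus $\Theta(W)<\infty$ exactly when $p<p_*$.

*Part 2.* Now $0<\tau<1$. With $M=nm^p$, we have $J(k)\gtrsim Mk^{1-\tau}$ for $k>k_0$. Define
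$$
k_1=M^{1/(p(\beta+1))},\qquad K_1=(Mq)^{1/(p_*+p\beta)}. \tag{15}
$$
The exponents satisfy
$$
p(\beta+1)=2\beta+1+\tau,\qquad p_*+p\beta=2\beta+1+\frac{\tau\beta}{\beta+1}. \tag{16}
$$
Splitting at $k_1$ gives
$$
\sum_{k>k_0}F_0(k)\lesssim k_1^\tau/M+k_1^{-2\beta-1}\asymp M^{-p_*/p}.
$$
For finite $q$, splitting $V_K'$ at any $z>0$ gives $V_K'\lesssim Kz^\tau/(Mq)+K^{-\beta}z^{-\beta-1}$. Choose $z^{\beta+1+\tau}=MqK^{-\beta-1}$, which equates the two terms. By (16),
$$
V_K'\lesssim K_1^{-2\beta}(K/K_1)^{(\beta+1-\beta\tau)/(\beta+1+\tau)} .
$$
The last exponent is positive, so $\sum_K\min\{K^{-2\beta},V'_K\}\lesssim K_1^{-2\beta}$. ∎

**Remark 4.2 (One weight per curve is not enough).** Take an independent design of intensity $m$ with uniform times. Estimate a stationary covariance by $\widehat c_{kk}=\sum_iw_iU_{ik}\overline{U'_{ik}}$ for $|k|\le K$, and by zero beyond a deterministic cutoff $K$. Let the weights depend only on the counts and sum to one.

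When $X$ is a random constant, the conditional variance is at least of order
$$
\sum_iw_i^2\Big(1+\frac K{N_i^2}\Big)\ge2\sqrt K\sum_i\frac{w_i^2}{N_i}\ge\frac{2\sqrt K}{\sum_iN_i}.
$$
A cosine of frequency $K+1$ gives squared bias of order $K^{-2\beta}$. A worst-case risk $O(1/n)$ therefore forces $m\gtrsim\sqrt K\gtrsim n^{1/(4\beta)}$. For these estimators the floor of [9] survives every allocation.

## 5. Minimax lower bounds

In this section the design is any sequential design.

### 5.1. Reduction to a hypercube

We use the following form of Assouad's lemma [13]. For $\omega\in\{\pm1\}^D$, let $\omega^l$ be $\omega$ with coordinate $l$ reversed.

**Lemma 5.1 (Assouad).** *Let $C_\omega\in\mathcal C_q$, and let $\phi_1,\dots,\phi_D$ be orthonormal in $L^2(E^2)$ with $\langle C_\omega,\phi_l\rangle=b_l+\delta_l\omega_l$. Let $\kappa_l$ be the average over $\omega$ of $\operatorname{KL}(P_\omega\|P_{\omega^l})$. Then*
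$$
\mathcal R_q\ge\frac14\sum_{l:\,\kappa_l\le1/2}\delta_l^2 .
$$

*Proof.* Estimate $\omega_l$ by the sign of $(\langle\widehat C,\phi_l\rangle-b_l)/\delta_l$. By Bessel's inequality, each wrong sign costs at least $\delta_l^2$. Under the uniform prior, the inequalities of Pinsker and Jensen bound its probability below by $\frac12(1-\sqrt{\kappa_l/2})$. ∎

The design rule does not depend on $C$. By the chain rule, $\operatorname{KL}(P_\omega\|P_{\omega^l})$ is the $P_\omega$-expectation of a sum of Gaussian divergences, one for each curve at its realised times. We shall bound these uniformly in the times. For positive definite $\Gamma,\Gamma'$ and $\Delta=\Gamma-\Gamma'$, adding the reverse divergence gives
$$
\operatorname{KL}\big(\mathcal N(0,\Gamma)\,\|\,\mathcal N(0,\Gamma')\big)\le\tfrac12\operatorname{tr}(\Gamma^{-1}\Delta\Gamma'^{-1}\Delta). \tag{17}
$$
If $\Gamma,\Gamma'\succeq\sigma^2\mathrm{Id}$, this is at most $\|\Delta\|_2^2/(2\sigma^4)$.

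Call a function *of scale $K\ge1$* if its derivatives of each order $b\le\lceil\beta\rceil$ are $O(K^{b-\beta})$. By interpolation, such a function has bounded $C^\beta$ norm.

For non-integer $\beta$, the same holds for a finite sum with one term at each dyadic scale. Indeed, with $\alpha=\beta-\lfloor\beta\rfloor\in(0,1)$, the increments of its top derivatives over a distance $h$ are $\lesssim\sum_KK^{-\alpha}(1\wedge Kh)\lesssim h^\alpha$.

### 5.2. At a fixed symmetry level

We pass a stationary process through a filter with $1/q$-periodic coefficients. Positivity and invariance are then automatic, and the perturbation reaches off-diagonal cells of $E\times E$.

**Theorem 5.2 (Periodic filters).** *Let $q<\infty$. Suppose that a real $K\ge q$ and an integer $L\ge1$ satisfy*
$$
L^{\beta+1}\le K^\beta,\qquad I(L^{\beta+1},\infty)\le LK^{2\beta+1}/q. \tag{18}
$$
*Then $\mathcal R_q\gtrsim K^{-2\beta}$.*

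*Proof.* Increasing $K$ by a factor at most two, we may assume $K=dq$ with $d$ an integer.

*Construction.* Let $\varphi$ be smooth, even and positive definite, with $\varphi(0)=1$, positive on $(-\frac12,\frac12)$ and zero elsewhere. The normalised autocorrelation of a bump has these properties. Let $Z$ be a stationary centred Gaussian process on $E$ with covariance
$$
\gamma(u)=\sum_{z\in\mathbb Z}\varphi(L(u+z)).
$$
The translates $\gamma_k=\gamma(\cdot+k/L)$, $k\in\mathbb Z/L\mathbb Z$, are non-zero on disjoint arcs.

Fix a smooth $\psi\not\equiv0$ supported in $(0,\frac12)$, with $|\psi|\le1$. For $0\le j<d$, put $\psi_j(t)=\sum_{z\in\mathbb Z}\psi(Kt-j-zd)$. These functions are $1/q$-periodic and have disjoint supports.

For $\omega\in\{\pm1\}^{d\times L}$, let $g_k=\sum_j\omega_{jk}\psi_j$ and
$$
X_\omega(t)=\theta L^{-\beta/2}\Big\{Z(t)+\epsilon\sum_kg_k(t)Z(t+k/L)\Big\},\qquad\epsilon=(L/K)^\beta\le\frac1L .
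$$
Here $\theta\le1$ is a small constant. The covariance of $X_\omega$ is
$$
\begin{aligned}
\theta^{-2}C_\omega(s,t)={}&L^{-\beta}\gamma(s-t)+K^{-\beta}\sum_k\big\{g_k(s)\gamma_k(s-t)+g_k(t)\gamma_k(t-s)\big\}\\
&+\epsilon K^{-\beta}\sum_{k,k'}g_k(s)g_{k'}(t)\gamma_{k-k'}(s-t).
\end{aligned} \tag{19}
$$
It is invariant under rotation by $1/q$. The first term has scale $L$. At any point, at most two products in the second term and at most $L$ in the third are non-zero. As $\epsilon L\le1$ and $L\le K$, both terms have scale $K$. So $C_\omega\in\mathcal C_q$ for small $\theta$.

*Separation.* All the $g_k$ vanish on $B=\{t:Kt\bmod1\in[\frac12,1)\}$. Put
$$
\Phi_{jk}(s,t)=\psi_j(s)\gamma_k(s-t)\mathbf 1_B(t).
$$
On $E\times B$, the right side of (19) equals $L^{-\beta}\gamma(s-t)+K^{-\beta}\sum_{j,k}\omega_{jk}\Phi_{jk}$. The $\Phi_{jk}$ are non-zero on disjoint sets.

Each $\gamma_k$ is bounded below on an arc of length $3/(4L)\ge3/(4K)$, and any such arc has at least a third of its length in $B$. Since $\int\psi_j^2\asymp1/d$, we get $\|\Phi_{jk}\|_{L^2}^2\gtrsim1/(dL)$. Lemma 5.1 thus applies to the normalised $\Phi_{jk}$, with $D=dL$ and $\delta_{jk}^2\gtrsim\theta^4K^{-2\beta}/D$.

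*Information.* Consider one curve observed at $N$ arbitrary times. We bound the sum of the divergences over all $D$ flips in two ways.

First reveal $Z$. Flipping $\omega_{jk}$ then shifts the mean of an observation at $t$ by $\pm2\theta L^{-\beta/2}\epsilon\,\psi_j(t)Z(t+k/L)$. Since $\sum_j\psi_j^2\le1$, the sum of the divergences is at most
$$
2\sigma^{-2}\theta^2L^{1-\beta}\epsilon^2N=2\sigma^{-2}\theta^2K^{-2\beta}L^{\beta+1}N .
$$

Next, fix $(s,t)$. At most two flips change the second term of (19), each by $O(K^{-\beta})$. At most $2L$ flips change the third, each by $O(\epsilon K^{-\beta})$. Since $L\epsilon^2\le1$,
$$
\sum_{j,k}(C_\omega-C_{\omega^{jk}})(s,t)^2\lesssim\theta^4K^{-2\beta}.
$$
By (17), the sum of the divergences is also $\lesssim\theta^4K^{-2\beta}N^2$.

Take the smaller bound for each curve, sum over the curves, and use (18):
$$
\sum_{j,k}\kappa_{jk}\lesssim\theta^2K^{-2\beta}I(L^{\beta+1},\infty)\le\theta^2D .
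$$
For small $\theta$, at least half of the $\kappa_{jk}$ are at most $1/2$. Lemma 5.1 concludes. ∎

### 5.3. A bound uniform in the group

**Theorem 5.3 (Stationary lower bound).** *For every $q$ and every $\beta>0$,*
$$
\mathcal R_q\ge\mathcal R_\infty\gtrsim\sup_{k\ge1}\frac k{k^{2\beta+2}+J(k)}\ge\frac1{1+n}, \tag{20}
$$
*where the supremum is over real $k$. If $\beta$ is not an integer, then*
$$
\mathcal R_\infty\gtrsim\sum_{k=1}^\infty\frac1{k^{2\beta+2}+J(k)}.
$$

*Proof.* For a finite set $\mathcal K$ of positive integers, put
$$
C_\omega(s,t)=\theta\sum_{j\in\mathcal K}(j^{-\beta-1}+\omega_j\delta_j)\cos2\pi j(s-t),\qquad\delta_j^2=\frac{c^2}{j^{2\beta+2}+J(j)},
$$
with small constants $\theta\le1$ and $c\le1/2$. The coefficients are positive, so $C_\omega$ is a stationary covariance.

The frequencies in $(k/2,k]$ form a function of scale $k$. Hence $C_\omega\in\mathcal C_\infty$ if $\mathcal K$ lies in one such interval. If $\beta$ is not an integer, this holds for every $\mathcal K$, with $\theta$ independent of $\mathcal K$.

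Flip $\omega_j$ and consider one curve. Each entry of its covariance matrix changes by at most $2\delta_j$, so the divergence is $\lesssim N^2\delta_j^2$.

The divergence is also at most that between the fully observed curves. Only the variances of the sine and cosine coordinates at frequency $j$ differ, so (17) bounds it by a constant times $j^{2\beta+2}\delta_j^2$.

Therefore $\kappa_j\lesssim\delta_j^2J(j)\le c^2$. For small $c$, Lemma 5.1 with $\phi_j=\sqrt2\cos2\pi j(s-t)$ gives $\mathcal R_\infty\gtrsim\sum_{j\in\mathcal K}\delta_j^2$. Take $\mathcal K=(k/2,k]\cap\mathbb N$ for (20), noting that $J(1)\le n$. Let $\mathcal K\uparrow\mathbb N$ for the second claim. ∎

**Remark 5.4 (Where the floor comes from).** If $\mathbb EN_i^2\lesssim m^2$, then $J\lesssim nm^2$, and (20) gives the bound $(nm^2)^{-(2\beta+1)/(2\beta+2)}$ of [9, Theorem 6.4]. So the floor is a constraint on the second moment of the counts. It places no growing requirement on their mean.

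## 6. The phase diagram

### 6.1. The best design

**Theorem 6.1 (The full value of a symmetry).** *Uniformly in $n\ge1$, $m\ge4$ and $q\in\mathbb N\cup\{\infty\}$,*
$$
\inf\mathcal R_q\asymp\frac1n+(nmq)^{-2\beta/(2\beta+1)},
$$
*where the infimum is over sequential designs of intensity at most $m$. This order is attained by a scale design with uniform times that does not depend on $q$. The threshold is (2).*

*Proof.* Fix $p=(1+p_*)/2$. Let $W\ge1$ satisfy $\mathbb P(W>w)=\frac{p-1}2w^{-p}$ for $w\ge1$, so that $\mathbb EW=3/2$. The counts $\lceil mW_i/2\rceil$ have mean at most $3m/4+1\le m$. Theorem 4.1 gives the upper bound.

For the lower bound, (20) supplies $1/n$. For finite $q$, let $K=(nmq)^{1/(2\beta+1)}$. If $K\ge q$, apply Theorem 5.2 with $L=1$, using $I(1,\infty)\le nm$. If $K<q$, then $K^{2\beta}=nmq/K>n$, so the term $1/n$ already dominates. Comparing the two terms gives (2). ∎

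### 6.2. Which counts are optimal

**Theorem 6.2 (Arbitrary counts and the series criterion).** *Let $\beta$ be non-integer.*

1. *For every independent design,*
$$
\mathcal R_\infty\asymp\sum_{k\ge1}\frac1{k^{2\beta+2}+\sum_{i}\mathbb E(N_i\wedge k^{\beta+1})^2},
$$
*with constants independent of the laws of the counts.*
2. *A scale design satisfies $\mathcal R_q\asymp r(n,m,q)$ uniformly in $n,m,q$ if and only if $\Theta(W)<\infty$.*

*Proof.* Part 1 combines Theorems 3.3 and 5.3. Sufficiency in part 2 follows from Theorems 4.1 and 6.1.

For necessity, take $m=2$ and $q=\infty$. Then $N_i\le3W_i$, so $J(k)\le9nH(k)$. By part 1 and monotone convergence,
$$
n\mathcal R_\infty\gtrsim\sum_k\frac1{k^{2\beta+2}/n+9H(k)}\longrightarrow\frac{\Theta(W)}9 .\qquad∎
$$

### 6.3. The transition in the tail index

**Theorem 6.3 (Pareto counts).** *For a Pareto design of index $p$ and any $\beta>0$, the following hold uniformly in $n$, $m\ge2$ and $q$.*

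1. *If $1<p<p_*$, then $\mathcal R_q\asymp r(n,m,q)$ and the threshold is (2).*
2. *If $p_*<p<2$, then $\mathcal R_q\asymp r_p(n,m,q)$ and the threshold is*
$$
m^*(q)\asymp\max\Big\{\frac{n^{1/(2\beta)}}q,\ \Big(\frac{n^{1/(2\beta)+(p-p_*)/2}}q\Big)^{1/p},\ n^{1/p_*-1/p}\Big\}. \tag{21}
$$

*Proof.* Theorem 4.1 gives the upper bounds, and Theorem 6.1 gives $\mathcal R_q\gtrsim r(n,m,q)$. It remains to obtain the last two terms of (13) when $p>p_*$. We use the notation of (15).

For $1<p<2$ and all $z>0$, $\mathbb E[W(W\wedge z)]\lesssim z^{2-p}$. Hence
$$
J(k)\le I(k^{\beta+1},\infty)\lesssim Mk^{1-\tau}.
$$
Taking $k=k_1$ in (20) gives $\mathcal R_q\gtrsim M^{-p_*/p}$.

Let $q$ be finite. If $K_1\ge q$, take $K=c_1K_1$ and $L=\lfloor K^{\beta/(\beta+1)}\rfloor$. By (16), condition (18) holds for a large constant $c_1$. So $\mathcal R_q\gtrsim K_1^{-2\beta}$.

If $K_1<q$, then $K_1^{p_*+p\beta-1}>M$. The inequality $2\beta/(p_*+p\beta-1)\ge p_*/p$ is equivalent to $p\ge p_*$. Hence $K_1^{-2\beta}\le M^{-p_*/p}$, and the stationary bound suffices.

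Comparing each term of (13) with $1/n$ gives (21). ∎

At $p=p_*$, with $m$ fixed, we have $J(k)\asymp nk$. For non-integer $\beta$, Theorem 6.2 then gives $\mathcal R_\infty\asymp(\log n)/n$. The table summarises the stationary case at bounded intensity.

| Tail index of the counts | Minimax risk |
|---|---|
| $1<p<p_*$ | $n^{-1}$ |
| $p=p_*$, $\beta$ non-integer | $n^{-1}\log n$ |
| $p_*<p<2$ | $n^{-p_*/p}$ |

### 6.4. How many sampling tiers are needed

A protocol may allow only a few distinct counts. No fixed number of tiers gives the parametric rate at bounded intensity, but a very slowly growing number does.

**Corollary 6.4 (Number of tiers).** *Consider independent designs of bounded intensity whose counts lie in a set of $T_n$ values. If $\mathcal R_\infty=O(1/n)$, then*
$$
T_n\ge\frac{\log\log n}{\log(2\beta+1)}-O(1).
$$
*For every $b\in(1,2\beta+1)$, there are such designs with $\mathcal R_\infty=O(1/n)$ and $T_n\le\log\log n/\log b+O(1)$.*

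*Proof.* *Necessity.* Let $m$ bound the intensity. By (20), there is $c>0$ such that $J(k)\ge cnk$ for $1\le k\le cn^{1/(2\beta+1)}$.

Let $a\ge1$ and $B>1$, and suppose that no tier lies in $(a,B^{2\beta+2}a^{2\beta+1})$. With $k=Ba$, every tier $N$ then satisfies $(N\wedge k^{\beta+1})^2\le aN$. Thus $J(k)\le anm$. For fixed $B>m/c$, this is impossible as long as $Ba\le cn^{1/(2\beta+1)}$.

Now iterate $a_{l+1}=B^{2\beta+2}a_l^{2\beta+1}$ from $a_0=1$. Each interval $(a_l,a_{l+1})$ in that range contains a tier, and $\log a_l=O((2\beta+1)^l)$. The bound follows.

*Sufficiency.* Let $W=z_l:=2^{b^l}$ with probability $2^{-l}/z_l$ for $l\ge1$, and let $W=1$ otherwise. Then $\mathbb EW\le2$. For $z_l\le k^{\beta+1}<z_{l+1}$,
$$
H(k)\ge2^{-l-1}\big(z_l+k^{2\beta+2}/z_{l+1}\big).
$$
These $k$ contribute $\lesssim2^l(z_lz_{l+1})^{1/(2\beta+2)}/z_l$ to $\Theta(W)$. This is summable in $l$ because $1+b<2\beta+2$. By the proof of Theorem 4.1, the counts $\lceil2W_i\rceil$ have $V_0\lesssim1/n$.

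Cap these counts at $n$. This leaves $J(k)$ unchanged for $k^{\beta+1}\le n$, and the other $k$ contribute $O(n^{-p_*})$ to $V_0$. So Theorem 3.3 still gives $\mathcal R_\infty\lesssim1/n$, with the stated number of tiers. ∎

## 7. Discussion

The square-root law and the floor of [9] describe studies in which all curves are sampled at a comparable level. With the allocation left free, a symmetry of order $q$ divides the threshold by $q$ until it reaches a constant, and no sequential design does better.

The price is that a few curves must be observed very often. If all counts are at most $N_{\max}$, then $J\le nmN_{\max}$. By (20), the parametric rate then requires $mN_{\max}\gtrsim n^{1/(2\beta+1)}$.

Three questions remain. The first concerns the boundary cases: we have not determined the exact order at $p=p_*$ for finite $q$, nor the necessity of (3) at integer $\beta$. The second is adaptation. The estimator takes $\beta$, $q$, the design density and the zero mean as known, and it is not clear whether the hold-out selection of [9] preserves (1). The third concerns designs that extend the observation of a curve after seeing some of its own values, which our lower bounds do not cover.

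## Appendix A. Two structural lemmas

**Lemma A.1 (Fourier blocks of a Hölder covariance).** *The bounds (5) hold for every $C\in\mathcal C_1$.*

*Proof.* For $K=1$, the first two bounds follow from $\|C\|_\infty\le R$. Let $K\ge2$, $h=1/(2K)$ and $l=\lceil\beta\rceil$. Define $\mathsf Dg=2g-g(\cdot+h)-g(\cdot-h)$.

The operator $\mathsf D^l$ multiplies $e_j$ by $(2\sin\pi jh)^{2l}$. This multiplier is non-negative, and it is at least one on $S_K$. Moreover, $\|\mathsf D^lg\|_\infty\lesssim h^\beta\|g\|_{C^\beta}$. Applying $\mathsf D^l$ to the first variable of $C$ and using Parseval's identity gives the first bound.

The function $g(u)=\int C(t+u,t)\,dt=\sum_jc_{jj}e_j(u)$ has bounded $C^\beta$ norm and non-negative summable coefficients. Therefore $\operatorname{tr}A_{KK}\le\mathsf D^lg(0)\lesssim K^{-\beta}$.

Finally, $A_{KL}=\mathbb E\widehat X_{S_K}\widehat X_{S_L}^*$, so
$$
\|A_{KL}\|_1\le\mathbb E|\widehat X_{S_K}||\widehat X_{S_L}|\le(\operatorname{tr}A_{KK}\operatorname{tr}A_{LL})^{1/2}.\qquad∎
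$$

**Lemma A.2 (Moments of the empirical coefficients).** *In an independent design, fix one curve and condition on its count $N$. Let $S\subset\mathbb Z$ be finite, let $P$ be a deterministic orthogonal projection of $\mathbb C^S$, and put $u=P(U_j)_{j\in S}$ and $\Sigma=P(c_{jk})_{j,k\in S}P$. Then, for every unit vector $h$,*
$$
\big\||u|^2\big\|_{L^\nu}\lesssim\operatorname{tr}\Sigma+\frac{|S|}N,\qquad\big\|\mathbb E[|h^*u|^2\mid X]\big\|_{L^2}\lesssim\|\Sigma\|_{\rm op}+\frac1N .
$$

*Proof.* Given $X$, the vector $u$ is an average of $\lfloor N/2\rfloor\ge N/3$ i.i.d. vectors. Each has mean $P\widehat X_S$ and length at most $|S|^{1/2}|Y|/f_{\min}$. All moments of $Y$ are bounded uniformly over the class.

The Marcinkiewicz–Zygmund inequality in Hilbert space, applied conditionally on $X$, gives
$$
\big\||u-P\widehat X_S|^2\big\|_{L^\nu}\lesssim|S|/N .
$$
Equivalence of Gaussian moments gives $\||P\widehat X_S|^2\|_{L^\nu}\lesssim\operatorname{tr}\Sigma$. This proves the first bound.

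For the second, put $g=\sum_j(Ph)_je_j$, so that $\int|g|^2\le1$. Then
$$
\mathbb E[|h^*u|^2\mid X]\le|h^*P\widehat X_S|^2+\frac3{Nf_{\min}}\int(X(t)^2+\sigma^2)|g(t)|^2\,dt .
$$
Take $L^2$ norms, using Gaussian moments for the first term and Minkowski's inequality for the second. ∎
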